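\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{procedure}{Procedure}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Statistical Validity for\\ Distributionally Robust Selection of the Best}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
When the input distribution of a simulation model is known only to lie in a finite set, one may wish to select the alternative whose largest mean cost over that set is smallest. Fan, Hong, and Zhang designed a two-stage procedure and a sequential procedure for this task. Their main theorem asserts that, for light-tailed outputs, the sequential procedure errs with probability at most $(1+o(1))\alpha$ as $\alpha\to0$ whenever the first-stage sample size $n_0(\alpha)$ tends to infinity. We show that this is false as stated, and that the conclusion holds for all light-tailed outputs if and only if $n_0(\alpha)/\log(1/\alpha)\to\infty$. Our proof of validity takes half a page. It replaces four lemmas and a Brownian approximation by one threshold and one Chernoff bound, and it shows that the best alternative itself is missed with probability $o(\alpha)$. We also give a shortened proof of the theorem on the two-stage procedure, which is correct as stated.
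\end{abstract}

\section{Introduction}

A simulation study that compares several designs needs a probability model for its random inputs, and the available data are often compatible with more than one such model. A cautious decision-maker may then judge each design by its worst mean performance over the plausible models. \citet{FHZ20}, hereafter FHZ, call the resulting minimax problem \textit{robust selection of the best} (RSB), and they propose two procedures for solving it.

Their two-stage procedure has a finite-sample guarantee for normal outputs (their Theorem 1). Their sequential procedure, which is far more economical in their experiments, is the subject of their main result (their Theorem 2). That result states that the procedure attains the nominal error probability $\alpha$ asymptotically as $\alpha\to0$, provided that the outputs are light-tailed and the first-stage sample size $n_0(\alpha)$ tends to infinity. The argument passes through four lemmas. It compares several stopping times and appeals to the functional central limit theorem, a first-exit formula for Brownian motion, and the analysis of \citet{FHN16}.

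In this paper we give an elementary treatment. The main theorem cannot be proved exactly as printed, because the hypothesis $n_0(\alpha)\to\infty$ is too weak and there are counterexamples. We prove the theorem for every rule $n_0(\cdot)$ for which it is true, with no change to the procedure or to the class of output distributions.

\subsection{Main Contributions}

First, we give a short proof that the sequential procedure is asymptotically valid when $n_0(\alpha)/\log(1/\alpha)\to\infty$. Place a threshold between the best and the second-best worst-case means. Except with probability exponentially small in $n_0$, every sample mean stays on the correct side of the threshold from the first stage onward. The best alternative is then the empirical leader at every stage, and the procedure never discards a leader. The argument needs no estimate of the probability of crossing the elimination boundary, and it gives a finite-sample bound.

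Second, we show that this growth condition is necessary. Whenever it fails, there are independent, bounded outputs for which the ratio of the error probability to $\alpha$ is unbounded. The printed statement fails for normal outputs as well.

Finally, we add two complements, neither of which is used in the main proof. We condense FHZ's proof for the two-stage procedure into one inequality followed by Stein's argument. We also recover in a few lines their reduction of the sequential procedure to pairwise comparisons, which gives validity for every $n_0$ when the outputs are normal with known variances.

\subsection{Related Literature}

Three lines of work bear on this paper: robust selection, ordinal optimization, and sequential elimination. In robust selection, we are aware of no other proof of FHZ's main theorem and of no correction to it. The closest analysis is that of \citet{LWH25}, who study a fixed-budget allocation procedure with normal outputs. They compare sample means with a threshold between the two smallest worst-case means, and they observe that an inferior alternative can be recognized without identifying its true worst case. We use both ideas. Our contribution here is to see that they settle the validity of FHZ's elimination procedure, whatever its boundary.

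In ordinal optimization, it is classical that the probability of misordering light-tailed populations decays exponentially in the sample size \citep{Dai96}. \citet{GJ18} note that slightly more than order $\log(1/\alpha)$ samples therefore suffice for asymptotic validity. They also prove that, over sufficiently rich classes of distributions, no asymptotically valid policy can use $O(\log(1/\alpha))$ samples on average. Our counterexample is an explicit instance of their principle that a rare, large outcome can move a mean while remaining unobserved. We verify it directly and do not use their theorem.

Sequential elimination procedures are commonly analyzed on a single event on which all confidence bounds hold; see \citet{EMM06} and, for maximin problems with Bernoulli outputs, \citet{GKK16}. Section \ref{sec:allocation} follows this pattern and uses the mixture martingale of \citet{Robbins70} and \citet{RS70}. A different asymptotic regime, in which $\alpha$ is fixed and the initial sample size grows, is studied by \citet{CK26}.

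Section \ref{sec:setup} fixes notation. Sections \ref{sec:twostage} and \ref{sec:sequential} state the results for the two-stage and sequential procedures, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix; the main one is in Section \ref{app:main}.

\section{Robust Selection of the Best}\label{sec:setup}

There are $k\geq2$ alternatives and $m\geq1$ input distributions. \textit{System} $(i,j)$ is alternative $i$ simulated under distribution $j$. Its output $X_{ij}$ has mean $\mu_{ij}$, and the aim is to solve $\min_i\max_j\mu_{ij}$. We keep the two standing assumptions of FHZ. The first fixes the labels and says that alternative 1 is the unique best.

\begin{assumption}\label{asp:order}
The means satisfy $\mu_{i1}\geq\dots\geq\mu_{im}$ for every $i$, and $\mu_{11}<\mu_{21}\leq\dots\leq\mu_{k1}$.
\end{assumption}

\begin{assumption}\label{asp:var}
Every $X_{ij}$ has finite variance.
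\end{assumption}

The outputs are \textit{light-tailed} if their moment generating function is finite in a neighborhood of the origin. Replications of the array $(X_{ij})$ are independent and identically distributed, and entries within a replication may be dependent. We regard all replications as defined, whether or not a procedure draws them.

We often denote systems by single letters $a$ and $b$. Let $\bar X_a(n)$ be the mean of the first $n$ replications of system $a$, and let $e_a(n)=\bar X_a(n)-\mu_a$. Let $\sigma^2_{a,b}=\Var[X_a-X_b]$, and let $S^2_{a,b}(n)$ be the sample variance, with divisor $n-1$, of the first $n$ replications of $X_a-X_b$.

Given an indifference-zone parameter $\delta>0$, a procedure that selects alternative $i^*$ makes an \textit{incorrect selection} on the event
\[
\mathrm{ICS}=\{\mu_{i^*1}-\mu_{11}>\delta\}.
\]
The procedure is \textit{statistically valid} at level $\alpha\in(0,1)$ if $\PP\{\mathrm{ICS}\}\leq\alpha$. It is \textit{asymptotically valid} if, with $\delta$ and the output distributions held fixed,
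\begin{equation}\label{eq:valid}
\limsup_{\alpha\to0}\frac{\PP\{\mathrm{ICS}\}}{\alpha}\leq1.
\end{equation}

\section{Two-Stage RSB Procedure}\label{sec:twostage}

Let $\delta_I,\delta_O>0$ satisfy $\delta_I+\delta_O=\delta$; FHZ recommend $\delta_I=\delta_O=\delta/2$. Write $\delta_*=\min\{\delta_I,\delta_O\}$.

\begin{procedure}[Procedure T of FHZ]
Fix $n_0\geq2$ and an error allowance $\beta$. Let $h$ be the $(1-\beta)$-quantile of Student's $t$ distribution with $n_0-1$ degrees of freedom. Draw $n_0$ replications of every system and set
\[
N=\max\Big\{n_0,\ \max_{a,b}\big\lceil h^2S^2_{a,b}(n_0)/\delta_*^2\big\rceil\Big\}.
\]
Bring every system up to $N$ replications and select $i^*\in\argmin_i\max_j\bar X_{ij}(N)$.
\end{procedure}

\begin{theorem}[FHZ, Theorem 1]\label{thm:twostage}
If the outputs are jointly normal and $\beta=\alpha/(k+m-2)$, then Procedure T satisfies $\PP\{\mathrm{ICS}\}\leq\alpha$.
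\end{theorem}

Our proof uses the same $k+m-2$ comparisons as that of FHZ. Only the route to them is shorter.

\section{Sequential RSB Procedure}\label{sec:sequential}

\subsection{The Procedure}

For $c>0$, let $g_c(t)=\sqrt{[c+\log(t+1)](t+1)}$. The identity
\begin{equation}\label{eq:g}
\Big(\frac{g_c(t)}{t}\Big)^2=\Big(\frac ct+\frac{\log(1+t)}{t}\Big)\Big(1+\frac1t\Big)
\end{equation}
shows that $g_c(t)/t$ decreases to $0$ as $t$ increases to infinity. Define the \textit{half-widths}
\[
R_{a,b}(n)=\frac{g_c(\tau_{a,b}(n))}{\tau_{a,b}(n)},\qquad\text{where}\quad\tau_{a,b}(n)=\frac{n}{S^2_{a,b}(n)}.
\]
Dividing each of FHZ's tests by the value of $\tau$ that appears in it, and using this monotonicity, puts their procedure in the following form.

\begin{procedure}[Procedure S of FHZ]
Fix $n_0\geq2$. Set $\beta=\alpha/(km-1)$, assumed to be less than $1/2$, and $c=-2\log(2\beta)$. Start with the set of surviving alternatives $\mathcal S=\{1,\dots,k\}$ and the sets of surviving systems $\mathcal S_i=\{(i,1),\dots,(i,m)\}$. At stage $n=n_0,n_0+1,\dots$, bring every surviving system up to $n$ replications and perform three steps.
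\begin{enumerate}
\item \textit{Inner layer.} For each $i\in\mathcal S$, remove from $\mathcal S_i$ every $a$ for which some $b\in\mathcal S_i$ makes $\bar X_b(n)-\bar X_a(n)$ positive and at least $R_{a,b}(n)$.
\item \textit{Outer layer.} Using the updated sets, compute
\[
M_i=\max_{a\in\mathcal S_i}\bar X_a(n),\qquad
C_i=\max_{a,b\in\mathcal S_i}R_{a,b}(n),\qquad
D_{ii'}=\max_{a\in\mathcal S_i,\,b\in\mathcal S_{i'}}R_{a,b}(n).
\]
Remove from $\mathcal S$ every $i$ such that $M_i-M_{i'}>C_i+D_{ii'}$ for some $i'\in\mathcal S$.
\item \textit{Stopping.} If $|\mathcal S|=1$, or if $C_i+D_{ii'}\leq\delta$ for all distinct $i,i'\in\mathcal S$, stop and select $i^*\in\argmin_{i\in\mathcal S}M_i$.
\end{enumerate}
\end{procedure}

FHZ leave the case $S^2_{a,b}(n)=0$ undefined. There we give $R_{a,b}(n)$ its limiting value $0$, and only there does the word ``positive'' in step 1 have any effect.

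We need two simple properties of the procedure.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} \textit{Leaders survive.} Step 1 never removes a system with the largest sample mean in $\mathcal S_i$, and step 2 never removes an alternative with the smallest $M_i$ in $\mathcal S$. Indeed, every removal requires a positive difference.
\item\label{P2} \textit{The procedure stops almost surely.} It stops at the latest when all half-widths are at most $\delta/2$. By the strong law of large numbers, $S^2_{a,b}(n)\to\sigma^2_{a,b}<\infty$, and hence $R_{a,b}(n)\to0$.
\end{enumerate}

\subsection{Asymptotic Statistical Validity}

Theorem 2 of FHZ asserts that Procedure S satisfies \eqref{eq:valid} for all light-tailed outputs whenever $n_0=n_0(\alpha)\to\infty$. The next theorem shows that the necessary and sufficient condition is
\begin{equation}\label{eq:growth}
\lim_{\alpha\to0}\frac{n_0(\alpha)}{\log(1/\alpha)}=\infty.
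\end{equation}

\begin{theorem}\label{thm:sequential}
Fix $k\geq2$, $m\geq1$, and $\delta>0$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that the outputs are light-tailed. There is $\rho\in(0,1)$, depending only on their marginal distributions, such that for every $n_0\geq2$ and every $c>0$, Procedure S satisfies
\begin{equation}\label{eq:bound}
\PP\{\mathrm{ICS}\}\leq\PP\{i^*\neq1\}\leq\frac{km\,\rho^{n_0}}{1-\rho}.
\end{equation}
In particular, if \eqref{eq:growth} holds, then $\PP\{i^*\neq1\}/\alpha\to0$, and so \eqref{eq:valid} holds.
\item If \eqref{eq:growth} fails, then there are independent, bounded outputs with densities, satisfying Assumptions \ref{asp:order} and \ref{asp:var}, for which Procedure S has $\limsup_{\alpha\to0}\PP\{\mathrm{ICS}\}/\alpha=\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) with $n_0(\alpha)=\lceil\log(1/\alpha)\rceil+1$ contradicts Theorem 2 of FHZ. The sample variances of differences between distinct systems are almost surely positive in this example, so our convention for zero variances plays no part. Remark \ref{rem:normal} in the Appendix gives counterexamples with normal outputs. Under the hypothesis $n_0(\alpha)\to\infty$ alone, \eqref{eq:bound} still shows that the error probability tends to zero, though possibly more slowly than $\alpha$.
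\end{remark}

\begin{remark}
For a single problem, \eqref{eq:bound} yields \eqref{eq:valid} as soon as $n_0(\alpha)\geq K\log(1/\alpha)$ for a constant $K>1/\log(1/\rho)$. The stronger condition \eqref{eq:growth} is needed because one rule $n_0(\cdot)$ must serve all problems.
\end{remark}

\subsection{Error Allocation}\label{sec:allocation}

The bound \eqref{eq:bound} does not involve $\beta$. Under \eqref{eq:growth}, Procedure S is therefore asymptotically valid with any error allowance, including the additive choice $\alpha/(k+m-2)$. The purpose of the choice $\alpha/(km-1)$ is explained by the $km-1$ comparisons that FHZ single out, namely the ordered pairs of systems in
\[
\mathcal K=\big\{((i,j),(i,1)):1\leq i\leq k,\ 2\leq j\leq m\big\}\cup\big\{((1,1),(i,1)):2\leq i\leq k\big\}.
\]
Part (i) below does the work of their Lemmas 2--4. Let $\Phi$ denote the standard normal distribution function.

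\begin{proposition}\label{prop:pairs}
Let $n_0\geq2$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item Procedure S satisfies
\begin{equation}\label{eq:pairs}
\PP\{\mathrm{ICS}\}\leq\sum_{(a,b)\in\mathcal K}\PP\{e_a(n)-e_b(n)\geq R_{a,b}(n)\text{ for some }n\geq n_0\}.
\end{equation}
\item Suppose that the outputs are jointly normal with $\sigma^2_{a,b}>0$ for $a\neq b$, and that Procedure S is run with $\sigma^2_{a,b}$ in place of $S^2_{a,b}(n)$. Then $\PP\{\mathrm{ICS}\}\leq\alpha/\Phi(\sqrt c)$. In particular, \eqref{eq:valid} holds for every rule $n_0(\cdot)$.
\end{enumerate}
\end{proposition}

\begin{remark}
We can now locate the error in FHZ's argument. Their Lemma 1(ii), applied to each centered difference and to its negative, would bound every term of \eqref{eq:pairs} by $(2+o(1))\beta$ whenever $n_0\to\infty$. This contradicts Theorem \ref{thm:sequential}(ii), so that lemma is false as stated. Its proof sketch passes to a Brownian motion and replaces the sample variance by the true variance. Such limits control probabilities up to an error $o(1)$, whereas the lemma requires an error $o(\beta)$.
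\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

The sequential RSB procedure is asymptotically valid for all light-tailed outputs exactly when its first-stage sample size grows faster than $\log(1/\alpha)$. In that regime, validity follows from the size of the first stage and the survival of empirical leaders. The criterion \eqref{eq:valid} then cannot distinguish a well-calibrated boundary from a poor one. To assess the procedure at the small values of $n_0$ used in practice, one needs finite-sample estimates under more specific distributional assumptions, and \eqref{eq:pairs} reduces that task to pairs of systems.

\appendix

\section{Proof for the Two-Stage RSB Procedure}

\begin{proof}[Proof of Theorem \ref{thm:twostage}]
Evaluate all sample means and errors at $N$, and let $j^*$ maximize $\bar X_{1j}$. The selection rule gives $\bar X_{i^*1}\leq\bar X_{1j^*}$, and hence
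\[
\mu_{i^*1}-\mu_{11}\leq\mu_{i^*1}-\mu_{1j^*}\leq(e_{1j^*}-e_{11})+(e_{11}-e_{i^*1}).
\]
Since $\delta\geq2\delta_*$, an incorrect selection forces one of the $k+m-2$ differences $e_{1j}-e_{11}$ ($j\geq2$) and $e_{11}-e_{i1}$ ($i\geq2$) to exceed $\delta_*$. It suffices to show that $\PP\{e_a-e_b>\delta_*\}\leq\beta$ for any two systems $a$ and $b$.

This is trivial if $\sigma_{a,b}=0$. Otherwise we argue as in \citet{Stein45}. The first-stage sample covariance matrix determines $N$ and $S_{a,b}(n_0)$. By normality, it is independent of the first-stage sample means and the later replications taken together. Conditionally on this matrix, $\sqrt N(e_a-e_b)/\sigma_{a,b}$ is therefore standard normal. It follows that $T=\sqrt N(e_a-e_b)/S_{a,b}(n_0)$ has the $t$ distribution with $n_0-1$ degrees of freedom. As $\sqrt N\delta_*\geq hS_{a,b}(n_0)$, we obtain $\PP\{e_a-e_b>\delta_*\}\leq\PP\{T>h\}=\beta$.
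\end{proof}

\section{Proofs for the Sequential RSB Procedure}

\subsection{Proof of Theorem \ref{thm:sequential}(i)}\label{app:main}

\begin{proof}
Choose $\theta\in(\mu_{11},\mu_{21})$ different from every $\mu_a$. Call system $a$ \textit{high} if $\mu_a>\theta$ and \textit{low} otherwise. Put $Y_a=\theta-X_a$ for high systems and $Y_a=X_a-\theta$ for low ones. The function $\lambda\mapsto\EE[e^{\lambda Y_a}]$ is finite near $0$, where it has value $1$ and derivative $\EE[Y_a]<0$. Hence $\rho=\max_a\EE[e^{\lambda Y_a}]<1$ for some small $\lambda>0$, and Markov's inequality gives $\PP\{\bar Y_a(n)\geq0\}\leq\rho^n$ for the mean of $n$ replications of $Y_a$. Summing over $a$ and $n\geq n_0$, we find that, except with probability at most $km\rho^{n_0}/(1-\rho)$,
\begin{equation}\label{eq:sides}
\bar X_a(n)>\theta\ \text{ for high }a\quad\text{and}\quad\bar X_a(n)<\theta\ \text{ for low }a,\qquad\text{for all }n\geq n_0.
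\end{equation}

Suppose that \eqref{eq:sides} holds. All systems of alternative 1 are low, so $M_1<\theta$ as long as that alternative survives. Each alternative $i\geq2$ starts with a high system, namely $(i,1)$. Whenever $\mathcal S_i$ contains a high system, a member with the largest sample mean is high by \eqref{eq:sides}, and it survives step 1 by \ref{P1}. Thus $\mathcal S_i$ keeps a high system, and $M_i>\theta$, as long as $i$ survives.

Alternative 1 is therefore the unique minimizer of $M_i$ at every stage. By \ref{P1} it is never removed, and by \ref{P2} it is almost surely selected. This proves \eqref{eq:bound}. Under \eqref{eq:growth}, we have $\rho^{n_0(\alpha)}\leq\alpha^2$ for all small $\alpha$, which gives the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sequential}(ii)}

\begin{proof}
Since $c\sim2\log(1/\alpha)$ and \eqref{eq:growth} fails, there are a constant $K>8$ and a sequence $\alpha\to0$ along which $n_0\leq n_1:=\lceil Kc\rceil$. Define $p\in(0,1)$ by $(1-p)^{mK}=e^{-1/4}$. Let the $U_{ij}$ be uniform on $(0,\delta)$ and the $B_j$ be Bernoulli with mean $p$, all independent, and set
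\[
X_{1j}=U_{1j}+\delta-\frac{3\delta}{p}B_j,\qquad X_{ij}=U_{ij}\quad(i\geq2).
\]
These distributions do not depend on $\alpha$. The means are $-3\delta/2$ for alternative 1 and $\delta/2$ for the others, so both assumptions hold and $\mathrm{ICS}=\{i^*\neq1\}$.

Let $F$ be the event that every $B_j$ is zero in each of the first $n_1$ replications. Then
\[
\PP(F)=(1-p)^{mn_1}\geq(1-p)^me^{-c/4}=(1-p)^m\sqrt{2\beta}.
\]
On $F$, the first $n_1$ outputs of each system lie in $(\delta,2\delta)$ for alternative 1 and in $(0,\delta)$ for the others. The differences between two given systems thus lie in an interval of length $2\delta$, so that $S^2_{a,b}(n_1)\leq n_1\delta^2/(n_1-1)\leq2\delta^2$. Hence $\tau_{a,b}(n_1)\geq t_c:=Kc/(2\delta^2)$, and by \eqref{eq:g},
\[
R_{a,b}(n_1)^2\leq\Big(\frac{g_c(t_c)}{t_c}\Big)^2\longrightarrow\frac{2\delta^2}{K}<\frac{\delta^2}{4}\qquad\text{as }c\to\infty.
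\]
For all small $\alpha$ in the sequence, the procedure therefore stops by stage $n_1$ on $F$.

Until then, every sample mean of alternative 1 exceeds every sample mean of the other alternatives. By \ref{P1}, some alternative $i\geq2$ survives each stage, and so $i^*\neq1$. Consequently, along the sequence,
\[
\frac{\PP\{\mathrm{ICS}\}}{\alpha}\geq\frac{\PP(F)}{\alpha}\geq(1-p)^m\sqrt{\frac{2}{(km-1)\alpha}}\longrightarrow\infty.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:normal}
Take any independent, nondegenerate normal outputs with $\mu_{k1}-\mu_{11}>\delta$, and let $n_0=\lceil\sqrt c\,\rceil$ with $c$ large. The joint density is at least some $\kappa>0$ on $[0,2]^{km}$. With probability at least $(\kappa c^{-km})^{n_0}=\alpha^{o(1)}$, all first-stage outputs of alternative $k$ lie in $[0,1/c]$ and all the others lie in $[1,1+1/c]$. In that case $S^2_{a,b}(n_0)\leq2/c^2$, so every half-width is at most $g_c(c^2)/c^2$, which tends to $0$. The procedure then stops at the first stage and selects $k$. Thus $\PP\{\mathrm{ICS}\}/\alpha\to\infty$, although $n_0\to\infty$.
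\end{remark}

\subsection{Proof of Proposition \ref{prop:pairs}}

\begin{proof}
(i) Suppose that none of the events on the right of \eqref{eq:pairs} occurs. Since $\mu_{ij}\leq\mu_{i1}$, we have $\bar X_{ij}(n)-\bar X_{i1}(n)<R_{ij,i1}(n)$ for all $i$, all $j\geq2$, and all $n\geq n_0$. Hence step 1 never removes $(i,1)$, and $\bar X_{i1}(n)\leq M_i\leq\bar X_{i1}(n)+C_i$ as long as $i$ survives. As long as alternatives $1$ and $i\geq2$ both survive, it follows that
\begin{equation}\label{eq:key}
M_1-M_i\leq\bar X_{11}(n)-\bar X_{i1}(n)+C_1<C_1+D_{1i}-(\mu_{i1}-\mu_{11}).
\end{equation}
In particular, step 2 never removes alternative 1. If $i^*\neq1$, then at termination $M_1\geq M_{i^*}$ and $C_1+D_{1i^*}\leq\delta$, so \eqref{eq:key} gives $\mu_{i^*1}-\mu_{11}<\delta$. The union bound now yields \eqref{eq:pairs}.

(ii) The proof of (i) applies unchanged to the modified half-widths. Fix $(a,b)\in\mathcal K$, and put $t_n=n/\sigma^2_{a,b}$ and $Z_n=t_n[e_a(n)-e_b(n)]$. Then $Z_n$ is a centered normal random walk with variance $t_n$, so
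\[
L_n=2\int_0^\infty e^{\lambda Z_n-\lambda^2t_n/2}\,d\Phi(\lambda)
=\frac{2}{\sqrt{1+t_n}}\exp\Big(\frac{Z_n^2}{2(1+t_n)}\Big)\,\Phi\Big(\frac{Z_n}{\sqrt{1+t_n}}\Big)
\]
is a nonnegative martingale with mean $1$. Such a martingale ever reaches a level $x>0$ with probability at most $1/x$ \citep{Ville39}. If $e_a(n)-e_b(n)\geq R_{a,b}(n)$, then $Z_n\geq g_c(t_n)$, and so $L_n\geq2e^{c/2}\Phi(\sqrt c)=\Phi(\sqrt c)/\beta$. Each of the $km-1$ terms in \eqref{eq:pairs} is therefore at most $\beta/\Phi(\sqrt c)$. Finally, $\Phi(\sqrt c)\to1$ as $\alpha\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Cho and Kallus(2026)]{CK26}
Cho, B.~M. and N.~Kallus (2026). Exploration in the limit. arXiv:2601.00084.

\bibitem[Dai(1996)]{Dai96}
Dai, L. (1996). Convergence properties of ordinal comparison in the simulation of discrete event dynamic systems. \textit{Journal of Optimization Theory and Applications} 91(2), 363--388.

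\bibitem[Even-Dar et~al.(2006)]{EMM06}
Even-Dar, E., S.~Mannor, and Y.~Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \textit{Journal of Machine Learning Research} 7, 1079--1105.

\bibitem[Fan et~al.(2016)]{FHN16}
Fan, W., L.~J. Hong, and B.~L. Nelson (2016). Indifference-zone-free selection of the best. \textit{Operations Research} 64(6), 1499--1514.

\bibitem[Fan et~al.(2020)]{FHZ20}
Fan, W., L.~J. Hong, and X.~Zhang (2020). Distributionally robust selection of the best. \textit{Management Science} 66(1), 190--208. Statements and numbering are cited from arXiv:1903.05828.

\bibitem[Garivier et~al.(2016)]{GKK16}
Garivier, A., E.~Kaufmann, and W.~M. Koolen (2016). Maximin action identification: A new bandit framework for games. In \textit{Proceedings of the 29th Conference on Learning Theory}. arXiv:1602.04676.

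\bibitem[Glynn and Juneja(2018)]{GJ18}
Glynn, P. and S.~Juneja (2018). Selecting the best system and multi-armed bandits. arXiv:1507.04564 (first version 2015).

\bibitem[Li et~al.(2025)]{LWH25}
Li, Z., Y.~Wan, and L.~J. Hong (2025). Sequential additivity in distributionally robust ranking and selection. arXiv:2509.06147.

\bibitem[Robbins(1970)]{Robbins70}
Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \textit{Annals of Mathematical Statistics} 41(5), 1397--1409.

\bibitem[Robbins and Siegmund(1970)]{RS70}
Robbins, H. and D.~Siegmund (1970). Boundary crossing probabilities for the Wiener process and sample sums. \textit{Annals of Mathematical Statistics} 41(5), 1410--1429.

\bibitem[Stein(1945)]{Stein45}
Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \textit{Annals of Mathematical Statistics} 16(3), 243--258.

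\bibitem[Ville(1939)]{Ville39}
Ville, J. (1939). \textit{\'Etude Critique de la Notion de Collectif}. Paris: Gauthier-Villars.

\end{thebibliography}

\end{document}
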